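# Sample Complexity at the Mutual Information: Threshold, Dispersion and Reliability Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider learning to recover a signal from a noisy observation when the signal distribution, the forward map and the noise distribution are all unknown. Pereg argued from the asymptotic equipartition property (AEP) that $2^{nI}$ training pairs suffice, where $I$ is the mutual information rate, provided that the observation determines the signal. We remove this proviso and prove a finite-length bound for every source and every bounded loss. A converse for all learners matches the bound to second order. For the squared loss we also bound the decay of the excess risk above the threshold. For additive noise we determine its exact minimax exponent at every rate, under a density condition on the observations. Near the threshold, this exponent equals the strong converse exponent of channel coding.

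## 1. Introduction

In many supervised learning tasks, the input $\mathbf y=g(\mathbf x)+\mathbf z$ is a degraded version of a high-dimensional target $\mathbf x$. The learner receives $m$ independent pairs $(\mathbf y_i,\mathbf x_i)$ and knows neither $g$ nor the distributions involved. A table of all typical inputs would need about $2^{H(\mathbf Y)}$ examples. Much of that entropy is noise, so one hopes to need far fewer.

Arguments of this kind appear in the information bottleneck literature [2]. Hafez-Kolahi et al. [3] proved that $(2^{6H(\mathbf Y)/\epsilon}+\log(1/\delta))/\epsilon^2$ examples suffice in binary classification, for accuracy $\epsilon$ and confidence $1-\delta$. Kawaguchi et al. [4] bounded the generalization gap of learned representations. Pereg [1, Theorem 5] states that $m\ge2^{nI}$ examples bring the true error down to the training error. The argument there assumes ergodicity and that distinct signals cannot produce the same observation, and it treats typicality as exact. It gives no converse, and it leaves the connection with coding theorems as an open problem.

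More is known when the likelihood is given to the learner. Weighting the training signals by their likelihood is then importance sampling, whose sample size is governed by relative entropy [5], as in channel resolvability [6]. Recently, Hunt, Kamb and Ganguli [7] located the generalization transition of such Bayesian denoisers at $\log m\approx I(\mathbf X;\mathbf Y)$, under a concentration hypothesis. These predictors cannot be formed when $g$ is arbitrary and unknown. In a related direction, Romanov et al. [8] showed that capacity marks a transition in learning the centers of a Gaussian mixture.

In this work we show that a single learner, knowing nothing about the source, $g$ or the noise distribution, approaches the Bayes risk once $\log m$ exceeds the information density by a logarithmic margin. The signal need not be recoverable. We prove a matching strong converse, which also corrects the statement of [1] at $m=2^{nI}$. We then determine the reliability function of learning under the squared loss, which gives a precise link to channel coding.

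## 2. Background

All alphabets are finite, $\log$ has base 2, and $\bar\Phi$ is the upper tail of the standard normal distribution. The information density of a pair $(\mathbf X,\mathbf Y)$ is

$$\imath(\mathbf X;\mathbf Y)=\log\frac{P_{Y|X}(\mathbf Y|\mathbf X)}{P_Y(\mathbf Y)}.$$

Its mean is $I(\mathbf X;\mathbf Y)$. Two classical results will be used.

**Theorem 1 (AEP [9]).** If $\mathbf X$ consists of the first $n$ symbols of a stationary ergodic source with entropy rate $H$, then $-\frac1n\log P_X(\mathbf X)\to H$ in probability.

Let $\mathcal Y$ be an abelian group of order $q$, and consider the channel that adds i.i.d. noise with distribution $w$. Its capacity and its Rényi capacities are

$$C=\log q-H(w),\qquad C_s=\log q+\frac1s\log\sum_z w(z)^{1+s}\quad(s>0).$$

We have $C_s\ge C$, and $C_s\to C$ as $s\to0$.

**Theorem 2 (strong converse exponent [10, 11]).** The largest probability of correctly decoding one of $\lceil2^{nR}\rceil$ equiprobable messages, sent over $n$ uses of this channel, is $2^{-nE_{\rm sc}(R)+o(n)}$, where

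$$E_{\rm sc}(R)=\sup_{s>0}\frac{s}{1+s}(R-C_s).$$

Our proofs draw on several known techniques. Replacing a mixture by a random finite mixture is Maurey's method [12], which Li and Barron [13] developed for density estimation. Approximation with a number of terms given by an effective dimension appears in Bach's work on kernel quadrature [14]. The penalized estimator follows Barron [15]. The converses use the missing mass, random coding, the method of types and Fano's inequality [9].

## 3. Information Density Perspective on Sample Complexity and Generalization Error

Let $\mathbf X\in\mathcal X^n$ have an arbitrary distribution $P_X$, and let $\mathbf Y\in\mathcal Y^d$, with $q=|\mathcal Y|$. Our only standing assumption is that

$$W_x:=P_{Y|X=x}\ \text{ is a product distribution for each }x. \tag{1}$$

Its $d$ factors may depend on all of $x$ in any way. This covers $\mathbf Y=g(\mathbf X)+\mathbf Z$ with any map $g$ and any i.i.d. noise, as well as signal-dependent noise. By the *additive model* we mean the case where $d=n$, $\mathcal Y$ is an abelian group, and $\mathbf Z\sim w^n$ is independent of $\mathbf X$. Some assumption like (1) is necessary: an arbitrary binary function of a uniform $\mathbf Y$ carries at most one bit, yet learning it takes order $q^d$ examples.

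The training set $\Psi$ consists of $m\ge2$ independent copies of $(\mathbf Y,\mathbf X)$. For a loss $\ell:\mathcal X^n\times\mathcal X^n\to[0,1]$, the training error, true error and Bayes risk are

$$\mathcal L_\Psi(h)=\frac1m\sum_{i=1}^m\ell(h(\mathbf y_i),\mathbf x_i),\qquad \mathcal L(h)=\mathbb E\,\ell(h(\mathbf Y),\mathbf X),\qquad \mathcal L^*=\min_h\mathcal L(h).$$

Following [1], we call $R$ the learning rate when $m=\lceil2^{nR}\rceil$.

Let $\mathcal Q$ be the set of product distributions on $\mathcal Y^d$ whose marginal probabilities are multiples of $1/(dqm^2)$. Rounding each marginal shows that every $W_x$ is within $m^{-2}$ of $\mathcal Q$ in $\ell_1$. Put

$$b=\big\lceil\log\big(8m^2|\mathcal X|^n|\mathcal Q|\big)\big\rceil=O\big(n\log|\mathcal X|+dq\log(dqm)\big).$$

For $d=n$ and a fixed learning rate, $b=O(n^2)$.

**Theorem 3 (sample size for learning without a recoverable signal).** Let $0<\epsilon<1$ and $m\ge b/\epsilon^2$. There is an explicit finite class $\mathcal H$ of predictors, not depending on $P_{X,Y}$, with the following properties. For every $P_{X,Y}$ satisfying (1),

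$$\mathbb E\max_{h\in\mathcal H}|\mathcal L(h)-\mathcal L_\Psi(h)|\le\epsilon, \tag{2}$$

and any minimizer $h_\Psi$ of the training error over $\mathcal H$ satisfies

$$\mathbb E\,\mathcal L(h_\Psi)\le\mathcal L^*+\Pr\Big[\imath(\mathbf X;\mathbf Y)>\log m-\log\frac{2b^2}{\epsilon^5}\Big]+10\epsilon. \tag{3}$$

Suppose that $d=n$ and $\frac1n\imath(\mathbf X;\mathbf Y)\to I$ in probability, and take $\epsilon=1/n$. At every rate $R>I$, both the training error and the true error then approach the Bayes risk. This is the conclusion sought in [1], now without recoverability and with a guarantee of optimality. For i.i.d. pairs whose information density has variance $V>0$ per symbol, (3) gives excess risk at most $\Delta+o(1)$ at

$$\log m=nI+\sqrt{nV}\,\bar\Phi^{-1}(\Delta)+o(\sqrt n).$$

The next theorem shows that (3) is sharp to second order, already for recoverable signals.

**Theorem 4 (strong converse and dispersion).** In the additive model, let the source be stationary and ergodic with entropy rate $0<H<C$, and let $\ell(\hat x,x)=\mathbf 1\{\hat x\ne x\}$. Define

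$$\mathcal E_n(m)=\inf_{\text{learners}}\ \max_g\ \big(\mathbb E\,\mathcal L(h_\Psi)-\mathcal L^*\big),$$

where the learners may know $P_X$ and $w$.

1. At learning rate $R$, $\mathcal E_n(m)\to0$ if $R>H$, and $\mathcal E_n(m)\to1$ if $R<H$.
2. If the source is i.i.d. with $V=\operatorname{Var}[-\log P(X_1)]>0$, and $\log m=nH+t\sqrt{nV}+o(\sqrt n)$, then $\mathcal E_n(m)\to\bar\Phi(t)$.

For a suitable sequence $\delta_n\to0$, the limits are unchanged if the maximum is restricted to maps with $\mathcal L^*\le\delta_n$. For those maps, $\frac1nI(\mathbf X;\mathbf Y)\to H$.

Thus [1, Theorem 5] cannot be read literally. Take a source as in part 2, no noise, and $q>|\mathcal X|^2$. The random map used in Appendix B is then injective with probability tending to one. For an injective map, $I(\mathbf X;\mathbf Y)=nH$ and a lookup table has zero training error. Nevertheless, at $m=\lceil2^{nH}\rceil$ every learner has true error at least $\frac12-o(1)$ for some such map.

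We next ask how fast the excess risk decays above the threshold. Fix a known feature $\phi:\mathcal X^n\to[0,1]$, let predictors take values in $[0,1]$, and use the loss $(h(y)-\phi(x))^2$. The mean squared error of a whole signal is an average of $n$ such losses.

Let $\lambda_1,\lambda_2,\dots\in[0,1]$ be the squared singular values of the matrix $P_{X,Y}(x,y)/\sqrt{P_X(x)P_Y(y)}$. These are the principal inertia components [16], together with the trivial value 1. Define

$$\Gamma_s=\begin{cases}\frac1s\log\mathbb E\,2^{s\,\imath(\mathbf X;\mathbf Y)},&0<s\le1,\\[2pt] \log\sum_i\lambda_i^{1/s},&s\ge1.\end{cases}$$

The two expressions agree at $s=1$, and $\Gamma_s\ge0$. As $s\to0$, $\Gamma_s$ tends to $I(\mathbf X;\mathbf Y)$. As $s\to\infty$, it tends to the logarithm of the rank of $P_{X,Y}$.

**Theorem 5 (learning curve for the squared loss).** There are an absolute constant $c$ and a learner, not depending on $P_{X,Y}$, such that for every $P_{X,Y}$ satisfying (1),

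$$\mathbb E\,\mathcal L(h_\Psi)-\mathcal L^*\le c\,b\log m\cdot\inf_{s>0}\Big(\frac{2^{\Gamma_s}}{m}\Big)^{s/(1+s)}. \tag{4}$$

Theorems 3 and 5 use (1) only through the net $\mathcal Q$. They therefore hold for any known family of conditional distributions, with $\mathcal Q$ an $m^{-2}$-net of that family in $\ell_1$. Additive Markov noise of fixed order and unknown transition probabilities is an example.

Both branches of $\Gamma_s$ give sharp exponents. In the additive model, write $\hat w(\chi)=\sum_zw(z)\chi(z)$ for each character $\chi$ of $\mathcal Y$, and set

$$\gamma_s=\begin{cases}C_s,&0<s\le1,\\ \log\sum_\chi|\hat w(\chi)|^{2/s},&s\ge1,\end{cases}\qquad E(R)=\sup_{s>0}\frac{s}{1+s}(R-\gamma_s).$$

Let $w_s$ be the distribution proportional to $w^{1+s}$, and $v_s$ the distribution on characters proportional to $|\hat w|^{2/s}$. Define two critical rates,

$$R_1=\log q-H(w_1),\qquad R_2=H(v_1)-\sum_\chi v_1(\chi)\log|\hat w(\chi)|^2.$$

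**Theorem 6 (reliability function of learning).** Consider the additive model with non-uniform $w$, at learning rate $R>0$. Assume $\{0,1\}\subset\mathcal X$ and $\log|\mathcal X|>2R+\log q$, and let $\phi(x)=\mathbf 1\{x_1=1\}$. Let $\mathcal M_n$ be the minimax excess squared risk over all pairs $(P_X,g)$. Let $\mathcal M_n^\circ$ be the minimax risk over those pairs with $P_Y(y)\ge\frac12q^{-n}$ for all $y$.

1. At every rate, $\mathcal M_n\ge\mathcal M_n^\circ=2^{-nE(R)+o(n)}$.
2. If the noise is symmetric, meaning $w(z)=\rho\mathbf 1\{z=0\}+(1-\rho)/q$ with $0<\rho\le1$, and if $R\le R_2$, then also $\mathcal M_n=2^{-nE(R)+o(n)}$.
3. If $C\le R\le R_1$, then $E(R)=E_{\rm sc}(R)$.

The upper bounds are attained by the learner of Theorem 5, for every $\phi$ and every alphabet $\mathcal X$. The lower bound holds even for learners that know $w$.

Part 3 answers the channel coding question of [1] in this setting. Between $C$ and $R_1$, the minimax excess risk with $m$ examples has the same exponent as the best probability of decoding one of $m$ messages sent through the same noise. At high rates, the Fourier spectrum of the noise takes over.

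For example, take binary noise with crossover probability $0.11$. The exponent is zero up to $C\approx0.50$ and equals $E_{\rm sc}(R)$ up to $R_1\approx0.89$. It has slope $\frac12$ up to $R_2\approx1.23$. It then follows the spectral branch, and equals $R-1$ beyond $R\approx1.36$.

Some condition on $|\mathcal X|$ is needed in Theorem 6. The rank of $P_{X,Y}$ is at most $|\mathcal X|^n$, so (4) always gives an exponent of at least $R-\log|\mathcal X|$.

## 4. Conclusions and Discussion

Mutual information controls the sample size even when the signal cannot be recovered and the likelihood is unknown. For i.i.d. sources below capacity, the transition has a Gaussian profile of width $\sqrt n$ in $\log m$. Above the threshold, the excess squared risk is controlled first by Rényi information and then by the singular values of the joint distribution.

Our learners search very large classes, and we make no claim of computational efficiency. The converses are minimax statements, so individual problems can be easier. Two questions remain open: the exact exponent for losses other than the square, and the exponent of $\mathcal M_n$ outside the range of Theorem 6(2).

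## Appendix A

**Proof of Theorem 3**

Put

$$M=\lfloor\epsilon^2m/b\rfloor\ge1,\qquad\kappa=\epsilon^2M/b,\qquad K=\epsilon\kappa\ge\frac{\epsilon^5m}{2b^2}.$$

Let $\mathcal H$ consist of the predictors

$$h(y)=\arg\min_{a\in\mathcal X^n}\ \frac1M\sum_{j=1}^M\ell(a,x_j)\min\Big\{Q_j(y),\ \frac\kappa M\sum_{k=1}^MQ'_k(y)\Big\}, \tag{5}$$

where $x_j\in\mathcal X^n$ and $Q_j,Q'_k\in\mathcal Q$ are arbitrary, and ties are broken in a fixed order. Then $2|\mathcal H|\le2^{2Mb}$. Hoeffding's maximal inequality bounds the left side of (2) by $\sqrt{\ln(2|\mathcal H|)/(2m)}\le\epsilon$.

Consequently, $\mathbb E\mathcal L(h_\Psi)\le\mathbb E\mathcal L_\Psi(h_\Psi)+\epsilon\le\min_{\mathcal H}\mathcal L+\epsilon$. It remains to show that

$$\min_{\mathcal H}\mathcal L\le\mathcal L^*+\Pr[\imath>\log K]+9\epsilon. \tag{6}$$

Draw $x_1,\dots,x_M,x'_1,\dots,x'_M$ independently from $P_X$. Let $Q_j$ and $Q'_k$ be members of $\mathcal Q$ within $m^{-2}$ of $W_{x_j}$ and $W_{x'_k}$, respectively. We bound the average risk of the resulting predictor $h$.

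Fix $y$ with $P_Y(y)>0$, and put $L(x)=W_x(y)/P_Y(y)$. Write $\mathbb E_X$ for expectation over $X\sim P_X$, so that $\mathbb E_XL=1$. Define

$$\beta=\mathbb E_X[L\mathbf 1\{L>K\}]=\Pr[\imath>\log K\mid\mathbf Y=y],\qquad t=\frac\kappa M\sum_kL(x'_k),$$

$$r(a)=\mathbb E_X[L\,\ell(a,X)],\qquad r_t(a)=\mathbb E_X[\min(L,t)\,\ell(a,X)],\qquad\beta_t=\mathbb E_X(L-t)^+.$$

Here $r(a)$ is the posterior risk of $a$, and $r_t\le r\le r_t+\beta_t$. Let $\tilde r(a)$ be the objective in (5) divided by $P_Y(y)$. Since $h(y)$ minimizes $\tilde r$,

$$r(h(y))-\min_ar(a)\le\beta_t+2\max_a|\tilde r(a)-r_t(a)|. \tag{7}$$

*Clipping error.* We claim that $\mathbb E\beta_t\le\beta+2\epsilon$. Since $\beta_t\le1$, we may assume $1-\beta\ge2\epsilon$. The variable $L\mathbf 1\{L\le K\}$ has mean $1-\beta$ and variance at most $K(1-\beta)$. If $t<K$, its average over the $x'_k$ is below $\epsilon\le(1-\beta)/2$. By Chebyshev's inequality,

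$$\Pr[t<K]\le\frac{4K}{M(1-\beta)}\le\frac{2\kappa}M\le\epsilon.$$

When $t\ge K$ we have $\beta_t\le\beta$, so the claim follows.

*Sampling error.* Let $\hat r(a)=\frac1M\sum_j\min(L(x_j),t)\,\ell(a,x_j)$. Given $t$, its terms are i.i.d. with mean $r_t(a)$, and $\mathbb E_X\min(L,t)^2\le t$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\big[\max_a|\hat r(a)-r_t(a)|\ \big|\ t\big]\le2\sqrt{\frac{2t\ln(2|\mathcal X|^n)}M}\le\sqrt{\frac{8bt}M}.$$

As $\mathbb Et=\kappa$, the unconditional expectation is at most $\sqrt8\,\epsilon$.

*Rounding error.* The minimum is 1-Lipschitz in each argument. Hence

$$\sum_yP_Y(y)\max_a|\tilde r(a)-\hat r(a)|\le\frac{1+\kappa}{m^2}\le\frac2m\le\frac\epsilon2.$$

Now average (7) over $y\sim P_Y$ and over the random draws. The mean excess risk of $h$ is at most $\Pr[\imath>\log K]+(3+2\sqrt8)\epsilon$, which proves (6). ∎

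## Appendix B

**Proof of Theorem 4**

Let $J=-\log P_X(\mathbf X)$. For every $g$ we have $\imath\le J$. When $\log m=\Theta(n)$, Theorem 3 with $\epsilon=1/n$ gives

$$\mathcal E_n(m)\le\Pr[J>\log m-O(\log n)]+10/n. \tag{8}$$

For the converse, choose the values $g(x)$ independently and uniformly in $\mathcal Y^n$.

We first bound the Bayes risk. Consider the decoder that looks for a unique $x$ with

$$P_X(x)\,q^n\,w^n(\mathbf Y-g(x))>2^{\sqrt n}.$$

The true signal passes this test with probability tending to one, by Theorem 1, the law of large numbers and $H<C$. For $x\ne\mathbf X$, the vector $\mathbf Y-g(x)$ is uniform. By Markov's inequality, such an $x$ passes with probability at most $P_X(x)2^{-\sqrt n}$. Thus $\mathbb E_g\mathcal L^*\le\delta_n^2$ for some positive $\delta_n\to0$, and $\Pr_g[\mathcal L^*>\delta_n]\le\delta_n$.

Now fix any learner. If the test signal $\mathbf X$ does not occur in $\Psi$, then $\mathbf Y$ is uniform conditionally on $(\mathbf X,\Psi)$. With $\mathbf Y'$ an independent uniform vector, it follows that

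$$\Pr[h_\Psi(\mathbf Y)=\mathbf X,\ \mathbf X\text{ unseen}]\le\Pr[h_\Psi(\mathbf Y')=\mathbf X]\le\max_xP_X(x).$$

This tends to zero by Theorem 1, since $H>0$. A signal of probability at most $1/(mn)$ is unseen with probability at least $1-1/n$. So the error, averaged over $g$, is at least $\Pr[J\ge\log(mn)]-o(1)$.

Discarding the maps with $\mathcal L^*>\delta_n$ and subtracting $\mathcal L^*$ costs at most $2\delta_n$. Hence some $g$ with $\mathcal L^*\le\delta_n$ satisfies

$$\mathbb E\mathcal L(h_\Psi)-\mathcal L^*\ge\Pr[J\ge\log m+\log n]-o(1), \tag{9}$$

where the $o(1)$ term does not depend on the learner.

Part 1 follows from (8), (9) and Theorem 1. Part 2 follows in the same way from the central limit theorem. Finally, if $\mathcal L^*\le\delta_n$, Fano's inequality gives $H(\mathbf X|\mathbf Y)\le1+\delta_nn\log|\mathcal X|=o(n)$. ∎

## Appendix C

**Proof of Theorem 5**

Write $P=P_Y$ and $F=\mathbb E[\phi(\mathbf X)W_{\mathbf X}]$. All sums over $y$ are over the support of $P$. The Bayes predictor is $\eta=F/P$, and the excess risk of $h$ is $\mathcal E(h)=\sum_yP(y)(h(y)-\eta(y))^2$.

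*Step 1: the learner.* For $1\le M\le m$, let $\mathcal F_M$ be the set of functions $\sum_{j=1}^Mc_jQ_j$, where $Q_j\in\mathcal Q$ and $c_j\in[-1,1]$ is a multiple of $m^{-2}$. Let $\mathcal H_M$ consist of the ratios $\hat F/\hat P$ with $\hat F,\hat P\in\mathcal F_M$, clipped to $[0,1]$ and set to zero where $\hat P\le0$. Then $|\mathcal H_M|\le2^{2M(b-1)}$. The learner minimizes

$$\mathcal L_\Psi(h)+16Mb/m$$

over $M$ and $h\in\mathcal H_M$.

The variable $\xi_h=(h(\mathbf Y)-\phi(\mathbf X))^2-(\eta(\mathbf Y)-\phi(\mathbf X))^2$ satisfies $|\xi_h|\le1$, $\mathbb E\xi_h=\mathcal E(h)$ and $\mathbb E\xi_h^2\le4\mathcal E(h)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-\xi_h/8}\le e^{-\mathcal E(h)/16}$. With $\bar\xi_h$ the sample mean,

$$\mathbb E\sum_M\sum_{h\in\mathcal H_M}\exp\Big(\frac m{16}\mathcal E(h)-\frac m8\bar\xi_h-2Mb\Big)\le1.$$

Keep only the term selected by the learner, apply Jensen's inequality, and use the minimality of the selection. This yields

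$$\mathbb E\,\mathcal E(h_\Psi)\le2\min_{M,\ h\in\mathcal H_M}\big(\mathcal E(h)+16Mb/m\big). \tag{10}$$

*Step 2: reduction to approximation.* For functions of $y$, put

$$\langle f,f'\rangle=\sum_y\frac{ff'}P,\qquad\|f\|^2=\langle f,f\rangle,\qquad[f]^2=\sum_y\min\Big\{P,\frac{f^2}P\Big\}.$$

By Minkowski's inequality, $[\cdot]$ is subadditive. Also $[f]\le\|f\|$ and $[f]^2\le\|f\|_1$.

A clipped ratio $h$ satisfies, pointwise,

$$|h-\eta|\le\min\big\{1,\ 2(|\hat F-F|+|\hat P-P|)/P\big\}.$$

This is trivial where $|\hat P-P|\ge P/2$. Elsewhere it follows from $\hat F/\hat P-\eta=(\hat F-F-\eta(\hat P-P))/\hat P$. Therefore

$$\mathcal E(h)\le8[\hat F-F]^2+8[\hat P-P]^2. \tag{11}$$

Fix $s>0$, and put $K=2^{\Gamma_s}\ge1$ and $\lambda=(K/m)^{s/(1+s)}\ge1/m$. We may assume that $M_0:=5m\lambda\lceil\log m\rceil\le m$, since otherwise the bound for this $s$ is trivial. In particular, $\lambda\le1$.

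**Claim.** For every $\phi$ with values in $[0,1]$, there is a sum $\tilde F=\sum_jc_jW_{x_j}$ of at most $M_0$ terms, with $|c_j|\le1$, such that $[\tilde F-F]\le4\sqrt\lambda$.

Taking $\phi=1$ gives the same statement for $P$. Rounding the $c_j$ and the $W_{x_j}$ changes each sum by at most $2/m\le2\lambda$ in $\ell_1$. By (11), some $h\in\mathcal H_M$ with $M\le M_0$ then has $\mathcal E(h)\le576\lambda$, and (10) proves (4). It remains to prove the claim.

*Step 3: the claim for $s\le1$.* Let $M=\lceil m\lambda\rceil$ and $\tilde F=\frac1M\sum_j\phi(x_j)W_{x_j}$, with the $x_j$ drawn independently from $P_X$. Put $L=W_x(y)/P(y)$. Split each $W_x$ into the parts where $L\le M$ and where $L>M$, and write $\tilde F-F=e_1+e_2$ accordingly. With $L$ distributed under $P_{X,Y}$,

$$\mathbb E\|e_1\|^2\le\frac1M\mathbb E[L\mathbf 1\{L\le M\}],\qquad\mathbb E\|e_2\|_1\le2\Pr[L>M].$$

Hence the mean of $[\tilde F-F]^2$ is at most

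$$4\,\mathbb E\min(1,L/M)\le4\,\mathbb E(L/M)^s=4(K/M)^s\le4\lambda.$$

*Step 4: the claim for $s\ge1$.* Define the positive semidefinite operator $\Sigma f=\mathbb E[\langle W_{\mathbf X},f\rangle W_{\mathbf X}]$. Its nonzero eigenvalues are the nonzero $\lambda_i$. Let $A=(\Sigma+\lambda)^{-1}$ and $\|f\|_A^2=\langle f,Af\rangle$. Then $\|f\|_A^2\ge\|f\|^2/2$. In particular, $\|W_x\|_A^2\ge1/2$ for $x$ in the support of $P_X$. Moreover,

$$D:=\mathbb E\|W_{\mathbf X}\|_A^2=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\le\sum_i(\lambda_i/\lambda)^{1/s}=m\lambda.$$

For any $f$, put $\psi(x)=\langle W_x,Af\rangle$. Diagonalizing $\Sigma$ gives

$$f=\lambda Af+\mathbb E[\psi(\mathbf X)W_{\mathbf X}],\qquad\|\lambda Af\|\le\sqrt\lambda\,\|f\|_A,\qquad\mathbb E\psi^2\le\|f\|_A^2. \tag{12}$$

For $f=F$ we have $\|F\|_A^2=\mathbb E[\phi\psi]\le\|F\|_A$, so $\|F\|_A\le1$.

Now let $f$ be any function with $\|f\|_A\le1$. Put $k=\lceil4m\lambda\rceil$ and

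$$S=\mathbb E\big[|\psi(\mathbf X)|\,\|W_{\mathbf X}\|_A\big]\le\sqrt D\,\|f\|_A.$$

If $S>0$, draw $x_1,\dots,x_k$ independently with probabilities $P_X(x)|\psi(x)|\,\|W_x\|_A/S$, and form

$$G=\frac1k\sum_{j=1}^k\frac{S\operatorname{sgn}\psi(x_j)}{\|W_{x_j}\|_A}\,W_{x_j}.$$

If $S=0$, take $G=0$. The coefficients of $G$ have modulus at most $\sqrt{2D}/k\le1$. Its mean is $\mathbb E[\psi(\mathbf X)W_{\mathbf X}]$, and its mean squared deviation in $\|\cdot\|_A$ is at most $S^2/k\le\|f\|_A^2/4$. So some realization satisfies

$$f=\lambda Af+G+f',\qquad\|f'\|_A\le\tfrac12\|f\|_A.$$

Start from $f=F$ and apply this decomposition $\lceil\log m\rceil$ times, each time to the latest remainder $f'$. The sum $\tilde F$ of the resulting functions $G$ has at most $k\lceil\log m\rceil\le M_0$ terms. By (12),

$$\|F-\tilde F\|\le\sqrt\lambda\,(1+\tfrac12+\tfrac14+\cdots)+\sqrt2/m\le4\sqrt\lambda.$$

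This proves the claim. ∎

## Appendix D

**Proof of Theorem 6**

*Step 1: upper bound for $\mathcal M_n^\circ$.* Suppose that $P_Y\ge\frac12q^{-n}$. We show that $\Gamma_s\le n\gamma_s+1$ for all $s$. For $s\le1$,

$$\mathbb E2^{s\imath}=\sum_{x,y}P_X(x)W_x(y)^{1+s}P_Y(y)^{-s}\le(2q^n)^s\Big(\sum_zw(z)^{1+s}\Big)^n.$$

For $s\ge1$, consider the matrix $B=q^n\,\mathbb E[W_{\mathbf X}W_{\mathbf X}^{\mathsf T}]$. The $\lambda_i$ are the eigenvalues of $\Lambda B\Lambda$, where $\Lambda$ is diagonal with entries $(q^nP_Y(y))^{-1/2}\le\sqrt2$. So they are at most twice the corresponding eigenvalues of $B$.

In the orthonormal basis of characters of $\mathcal Y^n$, the diagonal entries of $B$ are $\prod_j|\hat w(\chi_j)|^2$, whatever $P_X$ and $g$ are. By concavity of $u\mapsto u^{1/s}$, the trace of $B^{1/s}$ is at most the sum of the $1/s$-th powers of these entries, which is $2^{n\gamma_s}$.

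Theorem 5 now gives $\mathcal M_n^\circ\le2^{-nE(R)+o(n)}$.

*Step 2: a general lower bound.* An *$(N,\delta)$-system of length $k$* consists of a random variable $U$ on a finite set $\mathcal U$, a map $\mathbf c:\mathcal U\to\mathcal Y^k$, and real functions $f_1,\dots,f_N$ on $\mathcal U$. With $\mathbf Y=\mathbf c(U)+\mathbf Z$, we require that for all $u\in\mathcal U$ and $a\in\mathbb R^N$,

$$\sum_if_i(u)^2\le1,\qquad\mathbb E\Big(\sum_ia_i\,\mathbb E[f_i(U)\mid\mathbf Y]\Big)^2\ge\frac\delta N|a|^2.$$

The independent product of an $(N,\delta)$-system and an $(N',\delta')$-system, with functions $f_if'_j$, is an $(NN',\delta\delta')$-system. Indeed, the Gram matrix of its conditional expectations is the Kronecker product of the two Gram matrices.

**Lemma.** Suppose there is an $(N,\delta)$-system of length $n$ with $|\mathcal U|\le2q^n$ and $P_Y\ge\frac12q^{-n}$, and that $N$ exceeds an absolute constant. Then, for large $n$,

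$$\mathcal M_n^\circ\ge\frac\Delta{16},\qquad\text{where }\ \Delta=\min\Big\{\frac\delta{32\ln(8q^n)},\ \frac N{128m}\Big\}.$$

*Proof.* Let $G$ be the Gram matrix of the functions $\mathbb E[f_i(U)|\mathbf Y]$. Apply the contraction $\sqrt{\delta/N}\,G^{-1/2}$ to the vector $(f_i)$. We may thus assume that $G$ is $\delta/N$ times the identity.

For $\sigma\in\{\pm1\}^N$, let $f_\sigma=\sum_i\sigma_if_i$. By Hoeffding's inequality and a union bound, at least half of all $\sigma$ satisfy $\max_u|f_\sigma(u)|\le\sqrt{2\ln(8q^n)}$. A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of the cube. We can therefore choose greedily a set $\mathcal S$ of at least $\frac12e^{N/8}$ such vectors, at pairwise distance at least $N/4$.

For $\sigma\in\mathcal S$, generate a bit $X_1$ from $U$ by

$$\Pr[X_1=1\mid U]=\tfrac12+\sqrt{\Delta/\delta}\,f_\sigma(U)\in[\tfrac14,\tfrac34].$$

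Let $\eta_\sigma=\mathbb E[X_1|\mathbf Y]$. The distribution $P_Y$ does not depend on $\sigma$. In $L^2(P_Y)$,

$$\|\eta_\sigma-\tfrac12\|^2=\Delta,\qquad\|\eta_\sigma-\eta_{\sigma'}\|^2\ge\Delta\quad(\sigma\ne\sigma').$$

The $\chi^2$-divergence of the law of $(X_1,\mathbf Y)$ from the law with an independent fair bit is $4\Delta$. Hence $m$ copies of $(X_1,\mathbf Y)$ carry at most $4m\Delta\le N/32$ nats about a uniform $\sigma\in\mathcal S$. By Fano's inequality, any randomized estimator $h$ based on these copies has $\|h-\eta_\sigma\|^2\ge\Delta/4$ with probability at least $\frac12$.

It remains to complete $X_1$ to a signal that determines $\mathbf c(U)$ without revealing it to the learner. Let $T$ be independent and uniform on $\{1,\dots,2m^2\}$. Let $\pi$ be a uniformly random injection of $\mathcal U\times\{1,\dots,2m^2\}$ into $\mathcal X^{n-1}$. Injections exist for large $n$, by the assumption on $|\mathcal X|$. Set

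$$\mathbf X=(X_1,\pi(U,T)),\qquad g(x_1,\pi(u,t))=\mathbf c(u),$$

and define $g$ arbitrarily elsewhere. Each $(\sigma,\pi)$ gives an admissible pair $(P_X,g)$, for which the excess risk of $h$ is $\|h-\eta_\sigma\|^2$.

With probability at least $\frac34$, the $m$ training values of $T$ are distinct. Given this event, the last $n-1$ coordinates of the training signals form a uniform list of distinct words. This list is independent of $\sigma$ and of the pairs $(X_1,\mathbf Y)$, whose joint law is unchanged by the conditioning. The Fano bound therefore applies. The average excess risk is at least $\frac34\cdot\frac12\cdot\frac\Delta4\ge\frac\Delta{16}$. ∎

We say that a sequence of systems of length $k\to\infty$ has *parameters* $(r,e)$ if $N=2^{kr+o(k)}$ and $\delta=2^{-ke+o(k)}$. If $r>0$ and the other hypotheses of the lemma hold, then

$$\mathcal M_n^\circ\ge2^{-n\max\{e,\,R-r\}-o(n)}. \tag{13}$$

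*Step 3: systems from random codes.* For $0\le s\le1$, we construct systems with $|\mathcal U|\le2q^k$, $P_Y\ge\frac12q^{-k}$ and parameters

$$r=\log q+\sum_zw_s(z)\log w(z),\qquad e=D(w_s\|w). \tag{14}$$

At $s=0$ this point is $(C,0)$. For $s>0$, substitution gives $e=s(r-\gamma_s)$. In particular, $r\ge C>0$.

Take a type class $\mathcal T\subset\mathcal Y^k$ whose type is supported on the support of $w$ and tends to $w_s$. On $\mathcal T$, the function $w^k$ has a constant value $Kq^{-k}$, where $K=2^{kr+o(k)}$ and $K\le q^k$. Also $p:=w^k(\mathcal T)=2^{-ke+o(k)}$.

Let $M=\lfloor K/24\rfloor$, and draw codewords $\mathbf c(1),\dots,\mathbf c(M)$ independently and uniformly. Let $\mathcal U$ be the disjoint union of $\{1,\dots,M\}$ and $\mathcal Y^k$, with $\mathbf c$ the identity on the second part. Give each part probability $\frac12$, spread uniformly. Writing $W_j(y)=w^k(y-\mathbf c(j))$, we have

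$$P_Y=\tfrac12q^{-k}+\frac1{2M}\sum_jW_j,\qquad\psi_j(y):=\Pr[U=j\mid\mathbf Y=y]=\frac{W_j(y)}{2MP_Y(y)}.$$

The sets $A_j=\{y\in\mathbf c(j)+\mathcal T:\psi_j(y)\ge\frac34\}$ are disjoint.

Condition on $\mathbf c(j)$, and fix $y\in\mathbf c(j)+\mathcal T$. The $j$-th codeword contributes at least $12q^{-k}$ to $P_Y(y)$. The rest of $P_Y(y)$ has mean at most $q^{-k}$. By Markov's inequality, the rest is at most $4q^{-k}$ with probability at least $\frac34$, and in that case $y\in A_j$.

Thus $W_j(A_j)$ lies in $[0,p]$ and has mean at least $\frac34p$. It is therefore at least $p/2$ with probability at least $\frac12$. Fix a code for which a set $\mathcal J$ of at least $M/2$ indices has this property. Then $P_Y(A_j)\ge p/(4M)$ for $j\in\mathcal J$.

Consider the nonnegative matrix $\Theta_{jl}=\mathbb E[\psi_l(\mathbf Y)\mid\mathbf Y\in A_j]$, for $j,l\in\mathcal J$. Its diagonal entries are at least $\frac34$, and its off-diagonal row sums are at most $\frac14$. So at least half of its columns have off-diagonal sum at most $\frac12$. Keep only the corresponding indices, whose number $N$ satisfies $M/4\le N\le M$.

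By Schur's test, the off-diagonal part of the restricted matrix has operator norm at most $1/\sqrt8$. Hence $|\Theta a|\ge(\frac34-\frac1{\sqrt8})|a|\ge|a|/3$. Jensen's inequality on each $A_j$ now gives

$$\mathbb E\Big(\sum_la_l\psi_l(\mathbf Y)\Big)^2\ge\sum_jP_Y(A_j)(\Theta a)_j^2\ge\frac p{36M}|a|^2\ge\frac p{144N}|a|^2.$$

The indicators of the retained indices thus form an $(N,p/144)$-system, as required.

*Step 4: systems from characters.* Let $1\le s\le\infty$, with $v_\infty$ the uniform distribution on the support of $\hat w$. We construct systems with $U$ uniform on $\mathcal Y^k$, $\mathbf c$ the identity, and parameters

$$r=H(v_s),\qquad e=-\sum_\chi v_s(\chi)\log|\hat w(\chi)|^2. \tag{15}$$

Again $e=s(r-\gamma_s)$ for finite $s$. At $s=\infty$ we have $r=\gamma_\infty:=\lim_{s\to\infty}\gamma_s$. Since $w$ is not uniform, $\hat w$ is nonzero at some nontrivial character, so $r>0$.

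Take a type class of characters of $\mathcal Y^k$ whose type is supported on the support of $\hat w$ and tends to $v_s$, and add their complex conjugates. This gives $N=2^{kr+o(k)}$ characters. Conditional expectation given $\mathbf Y$ multiplies each of them by a scalar, and all these scalars have the same squared modulus $\delta=2^{-ke+o(k)}$.

Replace each conjugate pair $\chi\ne\bar\chi$ by $\sqrt2\operatorname{Re}\chi$ and $\sqrt2\operatorname{Im}\chi$. We obtain $N$ real orthonormal functions whose squares sum to $N$ at every point. Dividing them by $\sqrt N$ gives an $(N,\delta)$-system.

*Step 5: proof of part 1.* Form a continuous path of points $(r,e)$ in three pieces:

- the arc (14), as $s$ runs from 0 to 1;
- the segment joining its end to the point (15) with $s=1$;
- the arc (15), as $s$ runs from 1 to $\infty$.

Points of the segment are attained by products of a code system and a character system, on complementary fractions of the coordinates. These products still have $|\mathcal U|\le2q^n$ and $P_Y\ge\frac12q^{-n}$. They satisfy $e=s(r-\gamma_s)$ with $s=1$, because both endpoints do. Hence (13) holds along the whole path. By Step 1, it suffices to find a point with $\max\{e,R-r\}\le E(R)$.

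If $R\le C$, the initial point $(C,0)$ works. If $R>C$ and $r+e=R$ at a point with finite $s$, then $s>0$ and

$$R-r=e=\frac s{1+s}(R-\gamma_s)\le E(R). \tag{16}$$

In the remaining case, continuity gives $r+e\le R$ at the final point. There $\max\{e,R-r\}=R-\gamma_\infty\le E(R)$. This proves part 1. Comparison with Step 1 also shows that equality holds in (16).

*Step 6: proof of part 2.* For $R\le C$ we have $E(R)=0$, and the statement follows from part 1. Let $C<R\le R_2$. At the end of the segment $r+e=R_2$, so (16) holds, with equality, for some $s\le1$. By Theorem 5, it suffices to show that $\Gamma_s\le n\gamma_s$ for this $s$ and all $(P_X,g)$.

Let $T_\rho$ denote convolution with i.i.d. symmetric noise of parameter $\rho$. The distribution $w_s$ is symmetric with a parameter $\rho'\ge\rho$. Hence $T_\rho=T_\tau T_{\rho'}$, where $\tau=\rho/\rho'\le1$. Let $G$ be the distribution obtained by applying $T_{\rho'}$ to the law of $g(\mathbf X)$, so that $P_Y=T_\tau G$. With sums over the support of $G$, Hölder's inequality gives

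$$\mathbb E2^{s\imath}=\Big(\sum_zw(z)^{1+s}\Big)^n\sum_y\frac{G(y)}{(T_\tau G(y))^s}\le\Big(\sum_zw(z)^{1+s}\Big)^n\Big(\sum_y\frac{G(y)}{T_\tau G(y)}\Big)^s.$$

Write $T_\tau=\mathbb E_S\Pi_S$. Here the random set $S$ contains each coordinate independently with probability $\tau$, and $\Pi_S$ averages over the coordinates outside $S$. Summing separately for each value of $y_S$ shows that $\sum_yG(y)/\Pi_SG(y)\le q^n$. By convexity of $u\mapsto1/u$, also $\sum_yG(y)/T_\tau G(y)\le q^n$. Thus $\Gamma_s\le nC_s=n\gamma_s$.

*Step 7: proof of part 3.* On the arc (14) we have $r+e=\log q-H(w_s)$, which runs from $C$ to $R_1$. For $C\le R\le R_1$, choose $s$ with $r+e=R$. Then $E(R)=e$ by Step 5.

For every $t>0$, Jensen's inequality under $w_s$ gives

$$\log\sum_zw(z)^{1+t}\ge t\sum_zw_s(z)\log w(z)-e,$$

that is, $C_t\ge r-e/t$. Hence $\frac t{1+t}(R-C_t)\le e$. Equality holds at $t=s$, or in the limit $t\to0$ when $s=0$. Therefore $E_{\rm sc}(R)=e=E(R)$. ∎
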